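# Uniform Pricing Without Concavity: Peaks and the Number of Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergemann, Castro and Weintraub show that a uniform price earns half the profit of third-degree price discrimination when segment profits are concave on a common support. We study how far this guarantee extends without concavity. Suppose that segment profits are continuous and nonnegative on a compact set of prices, and that aggregate profit has at most $m$ peaks for every weighting of the segments. With one product, a uniform price earns a fraction $1/(2m)$ of the discriminatory profit, and this is tight for every $m$. With two products, the worst-case fraction lies between $1/(8m-4)$ and $1/(4m)$, so it is exactly $1/4$ for a single peak. With three or more products and $K$ segments it is $1/K$, even for a single peak.

*JEL Classification:* C72, D42, L11.

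## 1. Introduction

### 1.1 Motivation and Results

A seller who can tell market segments apart can charge each its own price. What she loses by charging them all the same depends on the shape of demand. With $K$ segments, a uniform price always earns a fraction $1/K$ of the discriminatory profit. Bergemann, Castro and Weintraub (2022), henceforth BCW, raise this to $1/2$ when segment profits are concave on a common support. They also show that the fraction can tend to zero if either assumption is dropped. This leaves open what lies between the two cases, and whether the guarantee needs curvature at all.

We replace both assumptions by a count. Call a market *$m$-peaked* if, however the segments are weighted, every upper level set of aggregate profit has at most $m$ connected components. The concave markets of BCW are $1$-peaked. For continuous nonnegative profits on a compact price set, we obtain the following worst-case ratios of uniform to discriminatory profit, over any number of segments.

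| Products | One peak | At most $m$ peaks |
|---|---|---|
| 1 | $1/2$ | $1/(2m)$ |
| 2 | $1/4$ | between $1/(8m-4)$ and $1/(4m)$ |
| 3 or more | $0$ | $0$ |

Theorems 1 and 2 give the guarantees. They show that in any given market, a weighting least favorable to uniform pricing needs only $2m$ segments with one product, and $8m-4$ with two. Proposition 1 shows that, with one product, a large gain from discrimination forces deep valleys in aggregate profit for some weighting.

Proposition 2 and Theorem 3 give the examples. The multi-product examples come from utility-maximizing consumers and are built from graphs drawn in price space. This explains the first column: the largest complete graph that can be drawn without crossings has two vertices on a line and four in the plane, and there is no limit in space.

### 1.2 Related Literature

The closest papers are BCW and Malueg and Snyder (2006), who prove the tight $1/K$ bound. Our one-product ratio $1/\min\{K,2m\}$ interpolates between their results. Nahata, Ostaszewski and Sahoo (1990) show that multiple peaks affect the direction of price changes under discrimination. Quah and Strulovici (2012) characterize when single crossing survives aggregation, which gives a test for our hypothesis when $m=1$ and there is one product. Jin and Li (2026) bound the cost of short price lists in a different model, with budget-constrained buyers.

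Our support bounds can be read as results on zero-sum games. Bohnenblust, Karlin and Shapley (1950) obtain small supports under concavity. Karlin (1953) and Glicksberg (1953) do so on an interval when a higher derivative has constant sign. Our hypothesis involves no derivatives and is invariant under homeomorphisms of price space. The case of one product and one peak also follows from Sion's minimax theorem and Helly's theorem. The contribution concerns several peaks or several products.

Deriving Helly-type bounds from Borsuk–Ulam-type obstructions is an established method; see Goaoc et al. (2017) and Paták (2019). That literature also contains the planar constant four and complete-graph counterexamples. It restricts intersections of sets, whereas we restrict only level sets of weighted sums. Connected level sets of linear combinations are linked to complete graphs by Banchoff (1965) and by van der Holst, Laurent and Schrijver (1995). Finally, the number $8m-4$ matches the bound of Buczyński et al. (2019) for $2m$-regular maps on $\mathbb R^3$. We use a standard projection argument from that subject and prove the version we need.

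## 2. Model

A monopolist sells $d$ products to $K$ segments and chooses prices from a compact set $X\subset\mathbb R^d$. Segment $k$ has a continuous profit function $\pi_k:X\to\mathbb R_+$ that is not identically zero. In BCW, $d=1$, $X=[c,\bar\theta]$ and $\pi_k(p)=(p-c)(1-F_k(p))$.

A *composition* is a probability vector $\alpha$ over the segments. Aggregate profit and the *profit ratio* are
$$
\Pi_\alpha(p)=\sum_k\alpha_k\pi_k(p),\qquad 
R(\alpha)=\frac{\max_X\Pi_\alpha}{\sum_k\alpha_k\max_X\pi_k}.
$$

The market is **$m$-peaked** if $\{p\in X:\Pi_\alpha(p)\ge t\}$ has at most $m$ connected components for every $\alpha$ and $t$. This holds if every $\Pi_\alpha$ has at most $m$ local maximizers. Indeed, a level set with more components splits into $m+1$ disjoint nonempty compact pieces, and each contains a local maximizer. The definition also allows plateaus.

It is convenient to normalize. Let $g_k=\pi_k/\max\pi_k$, and let $\mu$ be the probability vector with $\mu_k\propto\alpha_k\max\pi_k$. The map $\alpha\mapsto\mu$ is a bijection that preserves supports, and
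$$
R(\alpha)=\max_{p\in X}\ \mu\cdot g(p).
$$
Pricing optimally for the segment with the largest $\mu_k$ gives the bound of Malueg and Snyder:
$$
R(\alpha)\ge 1/|\operatorname{supp}\alpha|. \tag{1}
$$

## 3. One Product

**Theorem 1 (Uniform pricing with $m$ peaks).** *In an $m$-peaked market with one product, $R$ is minimized by a composition with at most $2m$ segments. Consequently, for every $\alpha$,*
$$
R(\alpha)\ge \frac1{\min\{K,2m\}}.
$$

The proof uses two lemmas that hold for any number of products. It also uses the Borsuk–Ulam theorem: every continuous odd map $S^n\to\mathbb R^n$ has a zero.

Fix $m$. For $n\ge1$, an **$n$-system** consists of a triangulation of $S^n$ that is symmetric under $u\mapsto-u$, together with a nonempty compact subset $A_\sigma$ of a Euclidean space for each simplex $\sigma$, such that:

1. $A_\sigma$ has at most $m$ components;
2. $A_\tau\subset A_\sigma$ whenever $\tau$ is a face of $\sigma$;
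3. $A_\sigma\cap A_{-\sigma}=\emptyset$.

**Lemma 1.** *Suppose the market is $m$-peaked and no composition with at most $n+1$ segments minimizes $R$. Then there is an $n$-system of subsets of $X$.*

*Proof.* Choose a minimizer $\mu$ of $\max_X\mu\cdot g$ with smallest support, say $\{1,\dots,h\}$, and let $\rho$ be the minimum. Then $h\ge n+2$.

The probability vectors $\lambda\in\mathbb R^h$ with a zero coordinate form a compact set containing no minimizer. Hence there is $s>\rho$ such that $\max_X\lambda\cdot g>s$ for all of them. Put $\psi_k=\mu_k(g_k-s)$, so that $\sum_{k\le h}\psi_k<0$ on $X$.

Identify $S^n$ with the unit sphere of an $(n+1)$-dimensional subspace of $\{u\in\mathbb R^h:\sum_k u_k=0\}$. Define
$$
\phi_u=\sum_{k=1}^h\Big(u_k-\min_j u_j\Big)\psi_k .
$$
The coefficients are nonnegative, at least one is zero, and not all are zero. Thus $\phi_u$ is a positive multiple of $\lambda\cdot g-s$ for some $\lambda$ as above. It follows that $\max_X\phi_u>0$ and that the upper level sets of $\phi_u$ have at most $m$ components. Moreover,
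$$
\phi_u+\phi_{-u}=\Big(\max_j u_j-\min_j u_j\Big)\sum_k\psi_k<0. \tag{2}
$$

The map $u\mapsto\phi_u$ is continuous in the supremum norm. Choose $\delta>0$ with $\max_X\phi_u\ge n\delta$ for all $u$. Take a symmetric triangulation so fine that $\|\phi_u-\phi_v\|_\infty\le\delta$ whenever $u$ and $v$ share a simplex. Pick $u_\sigma\in\sigma$ with $u_{-\sigma}=-u_\sigma$, and set
$$
A_\sigma=\{p\in X:\phi_{u_\sigma}(p)\ge(n-\dim\sigma)\delta\}.
$$
These sets are nonempty and compact, and satisfy property 1. Passing from a proper face to $\sigma$ changes the function by at most $\delta$ and lowers the threshold by at least $\delta$, which gives property 2. Property 3 follows from (2). ∎

**Lemma 2.** *Suppose all components of the sets in an $n$-system are contractible. Then there is a weakly continuous family $(\nu_u)_{u\in S^n}$ of probability measures on $\bigcup_\sigma A_\sigma$, each supported on at most $m$ points, such that $\nu_u$ and $\nu_{-u}$ always have disjoint supports.*

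*Proof.* Let $M_\sigma$ be the space of probability measures supported on at most $m$ points of $A_\sigma$.

Contract each component of $A_\sigma$ within itself to a point. Pushing measures forward along this homotopy is continuous and does not increase the number of atoms. It deforms $M_\sigma$ into the set of all probability measures on a fixed set of at most $m$ points. That set is a convex subset of $M_\sigma$, so $M_\sigma$ is contractible.

Now define $\nu$ on simplices in order of dimension, so that $\nu_u\in M_\sigma$ for $u\in\sigma$. At a vertex, choose any such measure. For a higher-dimensional $\sigma$, the map is already defined on the boundary and takes values in $M_\sigma$ by property 2. It extends over $\sigma$ because $M_\sigma$ is contractible. Property 3 gives the disjoint supports. ∎

*Proof of Theorem 1.* If the first claim fails, Lemma 1 gives a $(2m-1)$-system in $\mathbb R$. Its components are intervals, so Lemma 2 applies. The map
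$$
u\mapsto\Big(\int x^j\,d(\nu_u-\nu_{-u})\Big)_{j=1,\dots,2m-1}
$$
is continuous and odd on $S^{2m-1}$, so it vanishes at some $u$. Every polynomial of degree at most $2m-1$ then has the same integral under $\nu_u$ and $\nu_{-u}$.

The two supports are disjoint and contain at most $2m$ points in total. By interpolation, one such polynomial equals $1$ on the first support and $0$ on the second, a contradiction. The second claim follows from (1). ∎

By the minimax theorem, the seller can secure this guarantee without knowing the composition. There is one lottery over prices that earns, in expectation, at least $1/(2m)$ of the optimal profit from every segment.

The theorem applies, for example, to segments that are concave up to their choke prices when there are at most $m$ distinct choke prices. It also applies to markets with no concave segment.

**Corollary 1 (A derivative of constant sign).** *Let $X$ be an interval and $r\ge2$. Suppose the $\pi_k$ vanish at both ends of $X$, and their $r$-th derivatives exist in the interior and are all nonnegative or all nonpositive. Then $R(\alpha)\ge1/(2\lfloor r/2\rfloor)$ for every $\alpha$.*

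*Proof.* Suppose $\{\Pi_\alpha\ge t\}$ has at least $q$ components, with $t>0$. For $t'$ slightly below $t$, the function $\Pi_\alpha-t'$ strictly alternates in sign at $2q+1$ points. If $2q>r$, two consecutive divided differences of order $r$ have opposite signs. The mean value theorem for divided differences then contradicts the hypothesis. So the market is $\lfloor r/2\rfloor$-peaked. ∎

For even $r$, this also follows from the support bounds of Karlin and Glicksberg. The case $r=2$ is the guarantee of BCW. The case $r=3$ gives the same one half when marginal profits are all convex or all concave.

One might worry that the peaks counted in Theorem 1 are negligible ripples. A second, elementary argument shows that a low profit ratio forces deep valleys. It makes no assumption on the number of peaks.

**Proposition 1 (Deep valleys).** *Let $d=1$ and $\gamma\in(0,1]$, and suppose $R(\alpha)<\gamma/(2m)$ for some $\alpha$. Then there are a composition $\beta$ with at most $m+1$ segments and prices $y_0<z_1<y_1<\dots<z_m<y_m$ such that*
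$$
\Pi_\beta(z_j)<\gamma\min\{\Pi_\beta(y_{j-1}),\Pi_\beta(y_j)\},\qquad j=1,\dots,m.
$$

*Proof.* We use a standard fact. A nonnegative square matrix $B$ has spectral radius below $\gamma$ if and only if $Bw<\gamma w$ coordinatewise for some positive vector $w$.

For $i=0,\dots,m$, let $Z_i=\{i,i+1\}\cap\{1,\dots,m\}$ and $w_i=|Z_i|/(2m)$. The $w_i$ sum to one. Fix an optimal price $p_k^\star$ for each segment and sort the segments by it. Divide the mass $\mu$ into consecutive groups $0,\dots,m$ of sizes $w_0,\dots,w_m$, splitting segments if necessary. Let $z_j$ be the largest optimal price in group $j-1$.

Define $a(k)\in\mathbb R_+^{m+1}$ by $a_i(k)=\sum_{j\in Z_i}g_k(z_j)$. Let column $l$ of $\bar B$ be the $\mu$-weighted average of $a(k)$ over group $l$. Then
$$
(\bar Bw)_i=\sum_{j\in Z_i}\mu\cdot g(z_j)\le|Z_i|\,R(\alpha)<\gamma w_i .
$$
So $\bar B$ and its transpose have spectral radius below $\gamma$, and there is $v>0$ with $v^\top\bar B<\gamma v^\top$. By averaging, each group $l$ contains a segment $k_l$ with $v\cdot a(k_l)<\gamma v_l$. The matrix $B$ with columns $a(k_l)$ therefore also has spectral radius below $\gamma$. Hence $B\lambda<\gamma\lambda$ for some $\lambda>0$.

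Put $\Phi=\sum_l\lambda_lg_{k_l}$ and $y_l=p^\star_{k_l}$. For $i\in\{j-1,j\}$ we have $j\in Z_i$, so
$$
\Phi(z_j)\le(B\lambda)_i<\gamma\lambda_i\le\gamma\,\Phi(y_i).
$$
In particular, the inequalities $y_{j-1}\le z_j\le y_j$ are strict. Finally, $\Phi$ is a positive multiple of $\Pi_\beta$ for a composition $\beta$ on the segments $k_0,\dots,k_m$. ∎

To show that Theorem 1 cannot be improved, we place $m$ versions of BCW's two-segment example at widely separated price scales.

**Proposition 2 (Tightness).** *For all $m$ and $K$, the infimum of the profit ratio over $m$-peaked one-product markets with $K$ segments is $1/\min\{K,2m\}$. It is approached with zero cost and atomless value distributions on $[0,1]$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$. Let $\theta_0=0$ and $\theta_j=\varepsilon^{2(m-j)}$ for $j=1,\dots,m$. For each $j\ge1$ and $a\in\{\varepsilon,1-\varepsilon\}$, take a segment with values in $[a\theta_j,\theta_j]$ and
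$$
1-F_{j,a}(p)=\frac{a(\theta_j-p)}{(1-a)p}
$$
on that interval. Its normalized profit on $[0,1]$ is
$$
g_{j,a}(p)=\min\Big\{\frac{p}{a\theta_j},\ \frac{(\theta_j-p)^+}{(1-a)\theta_j}\Big\}.
$$
All these functions are concave on each of the $m$ intervals $[\theta_{j-1},\theta_j]$, so the market is $m$-peaked.

On the $j$-th interval, segments with a lower index earn zero. The two with index $j$ have normalized profits summing to at most $1/(1-\varepsilon)$. Each with a higher index has normalized profit at most $\varepsilon$.

Keep $N=\min\{K,2m\}$ of the segments, and add duplicates if $K>2m$. Taking $\mu$ uniform on the $N$ distinct segments gives
$$
R\le\frac1N\Big(\frac1{1-\varepsilon}+2m\varepsilon\Big).
$$
Now let $\varepsilon\to0$. ∎

## 4. Two Products

With two prices, a connected level set can have holes, so Lemma 2 does not apply directly. A guarantee independent of the number of segments nevertheless survives.

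**Theorem 2 (Uniform pricing of two products).** *In an $m$-peaked market with two products, $R$ is minimized by a composition with at most $8m-4$ segments. Consequently, $R(\alpha)\ge1/\min\{K,8m-4\}$ for every $\alpha$. In particular, $R(\alpha)\ge1/4$ when $m=1$.*

We remove the holes at the cost of one dimension. Each hole is capped at a height equal to its area, so that nested caps never meet.

**Lemma 3.** *If there is an $n$-system in $\mathbb R^2$, then there is an $n$-system in $\mathbb R^3$ all of whose components are contractible.*

*Proof.* Fix a tiling of the plane by regular hexagons, and replace each $A_\sigma$ by the union of the closed hexagons that meet it. For a fine enough tiling, this is still an $n$-system.

Each component $C$ is now a compact connected surface with polygonal boundary. It is therefore a closed topological disk $C^\bullet$ with finitely many open disks, its *holes*, removed. Write $|\cdot|$ for area. Set $\ell_C(x)=0$ for $x\in C$, and $\ell_C(x)=|H|$ for $x$ in a hole $H$. Define
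$$
\widehat C=\{(x,y):x\in C^\bullet,\ \ell_C(x)\le y\le|C^\bullet|\}.
$$

*The set $\widehat C$ is compact and contractible.* It is the union of $C\times[0,|C^\bullet|]$ and the sets $\overline H\times[|H|,|C^\bullet|]$. Moving points upward deforms it onto the disk $C^\bullet\times\{|C^\bullet|\}$.

*If $C\subset E$, then $\widehat C\subset\widehat E$.* We have $C^\bullet\subset E^\bullet$. If $x\in C^\bullet$ lies in a hole of $E$, that hole is contained in the hole of $C$ containing $x$. Hence $\ell_E\le\ell_C$ on $C^\bullet$.

*If $C\cap E=\emptyset$, then $\widehat C\cap\widehat E=\emptyset$.* The disks $C^\bullet$ and $E^\bullet$ have disjoint boundaries, so they are disjoint or nested. The first case is immediate. In the second, say $E^\bullet\subset C^\bullet$. The connected set $E$ then lies in a hole $H$ of $C$, and so does $E^\bullet$, because $H$ is an open disk. Thus $|E^\bullet|<|H|=\ell_C(x)$ for every $x\in E^\bullet$.

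Replace each $A_\sigma$ by the union of $\widehat C$ over its components $C$. The three statements show that this is an $n$-system with contractible components. ∎

*Proof of Theorem 2.* Put $n=8m-5$ and suppose the first claim fails. Lemmas 1, 3 and 2 give a continuous family $(\nu_u)_{u\in S^n}$ of probability measures on a compact subset of $\mathbb R^3$. Each has at most $m$ atoms, and $\nu_u$ and $\nu_{-u}$ have disjoint supports.

Apply to $\nu_u$ and $\nu_{-u}$ the translation and positive dilation that give their average mean zero and $\int\|x\|^2=1$. This transformation is well defined because the supports are disjoint. It is continuous in $u$ and is the same for $u$ and $-u$. Let $\xi(u)\in\mathbb R^J$ list the integrals of all monomials of degree at most $2m-1$ against the difference of the two normalized measures. Then $\xi$ is continuous and odd.

For $i,j\le m$, let $Y_{ij}$ be the set of normalized configurations of $i+j$ distinct points with positive weights, where the first $i$ weights and the last $j$ weights each sum to one. The weights have $i+j-2$ degrees of freedom. For fixed weights, the positions range over an open subset of an ellipsoid of dimension $3(i+j)-4$. Thus $Y_{ij}$ is a smooth manifold with
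$$
\dim Y_{ij}=4(i+j)-6\le n-1 .
$$
The vector $\Xi(y)$ of moment differences of a configuration $y$ is smooth on $Y_{ij}$. It is nonzero by polynomial interpolation on at most $2m$ points. Every $\xi(u)$ equals $\Xi(y)$ for some $y$ in some $Y_{ij}$.

Since $\Xi(y)\neq0$, the set
$$
\{(L,y)\in\mathbb R^{n\times J}\times Y_{ij}:L\,\Xi(y)=0\}
$$
is a submanifold of codimension $n$. Its dimension is at most $nJ-1$, so its projection to $\mathbb R^{n\times J}$ has measure zero. Choose a matrix $L$ outside these finitely many projections. Then $L\xi:S^n\to\mathbb R^n$ is continuous, odd and nowhere zero, contradicting the Borsuk–Ulam theorem. The bound on $R$ follows from (1). ∎

## 5. Worst-Case Markets with Several Products

We now show that $1/4$ is tight for two products, and that counting peaks gives nothing beyond (1) for three.

**Theorem 3 (Limits of the guarantee).** *Fix $K$, $m$ and $\delta>0$.*

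1. *For $d=2$, there is an $m$-peaked market with $K$ segments and $\min_\alpha R(\alpha)\le1/\min\{K,4m\}+\delta$.*
2. *For $d\ge3$, there is a $1$-peaked market with $K$ segments and $\min_\alpha R(\alpha)\le1/K+\delta$.*

*In both cases $X$ is a box of positive prices, costs are zero, and each segment is a consumer with concave quasilinear utility.*

We first build profit functions with ridges along the edges of a graph, and then derive them from consumer demand.

**Lemma 4.** *Let $G$ be a graph on $\{1,\dots,K\}$ with no isolated vertices and no independent set larger than $m$. Suppose it is drawn in $\mathbb R^d$ with straight edges that meet only at common endpoints. Then there are compactly supported $C^2$ functions $f_1,\dots,f_K\ge0$ with $\max f_k=1$ and $\sum_kf_k\le1$, such that $\{\alpha\cdot f\ge t\}$ has at most $m$ components for every composition $\alpha$ and every $t>0$.*

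*Proof.* Let $x_k$ be the position of vertex $k$. Choose disjoint open balls $O_k$ centered at the $x_k$, whose closures meet only incident edges. Take their radii below one third of the shortest edge length.

For an edge $e$ from $x_k$ to $x_l$, let $s_e(x)$ be the coordinate of the orthogonal projection of $x$ onto the line of $e$, with $s_e(x_k)=0$ and $s_e(x_l)=1$. The function
$$
\kappa_e(x)=\operatorname{dist}(x,\text{line of }e)^2+\operatorname{dist}(s_e(x),[0,1])^4
$$
is convex and $C^2$, and vanishes exactly on $e$. Put $N_e=\{\kappa_e<r\}$. For small $r>0$, the set $N_e$ meets $O_k$ only if $k$ is an endpoint of $e$, and distinct sets $N_e$ overlap only inside the balls.

Let $\tau$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. On $N_e$, define a probability vector $w$ by $w_k=1-\tau(s_e)$ and $w_l=\tau(s_e)$. These definitions agree on overlaps, since inside $O_k$ they all put weight one on $k$.

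Let $\chi$ be smooth and nonincreasing on $[0,\infty)$, with $\chi(0)=1$ and $\chi=0$ on $[r/2,\infty)$. Set
$$
b=1-\prod_e\big(1-\chi(\kappa_e)\big),\qquad f_k=b\,w_k,
$$
with $f_k=0$ outside $\bigcup_e N_e$. The $f_k$ are $C^2$ and compactly supported. They satisfy $\sum_kf_k=b\le1$ and $f_k(x_k)=1$.

Suppose $\alpha\cdot f(x)\ge t>0$. We join $x$ to a vertex within this level set.

- If $x\in O_k$, move straight to $x_k$. By convexity, no $\kappa_e$ of an incident edge increases. So $b$ does not decrease, while $w$ is constant.
- Otherwise $x$ lies in exactly one $N_e$. Move straight to the nearest point of $e$. Along the way $w$ is constant and $b\ge\chi(\kappa_e)\ge b(x)$. On $e$ we have $b=1$, and $\alpha\cdot f$ is monotone, so we can continue to an endpoint.

Thus every component of the level set contains a vertex. If two adjacent vertices lie in the level set, so does their edge. Choosing one vertex from each component therefore gives an independent set, and there are at most $m$ components. ∎

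**Lemma 5.** *Let $f_1,\dots,f_K\ge0$ be compactly supported $C^2$ functions on $\mathbb R^d$, and let $\delta>0$. There is an invertible linear map $T$ such that, on any compact box of positive prices, each function*
$$
\pi_k(p)=\delta+f_k(T\log p)
$$
*is the revenue from a consumer with concave quasilinear utility. The logarithm is taken coordinatewise.*

*Proof.* For small $\eta>0$, let $(Tx)_1=\eta\sum_ix_i$ and $(Tx)_i=\eta^2(x_i-x_1)$ for $i\ge2$. This map is invertible. For $f=f_k$, define
$$
W(y)=\int_0^\infty f(y_1+s,y_2,\dots,y_d)\,ds,\qquad 
v(x)=-\frac\delta d\sum_ix_i+\frac{W(Tx)}{d\eta}.
$$
The first and second derivatives of $W$ are bounded, and $\partial_1W=-f$. Hence, uniformly in $x$,
$$
-\partial_iv=\frac{\delta+f(Tx)}d+O(\eta),\qquad \partial_{ij}v=O(\eta).
$$
Since $T(1,\dots,1)=(d\eta,0,\dots,0)$, we also have the exact identity $-\sum_i\partial_iv=\delta+f(Tx)$.

Let $V(p)=v(\log p)$ and $D=-\nabla V$. Then $p\cdot D(p)=\pi_k(p)$ and
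$$
p_ip_j\,\partial_{ij}V=\partial_{ij}v-\mathbf 1_{i=j}\,\partial_iv .
$$
For $\eta$ small enough, simultaneously for all $k$, demand $D$ is positive and this matrix is positive definite. So $V$ is convex.

Take a compact box $X'$ of positive prices containing the given box in its interior. Put $U(q)=\min_{p'\in X'}\{V(p')+p'\cdot q\}$, which is concave and increasing. For $p$ in the given box, $U(q)-p\cdot q\le V(p)$, with equality exactly when $q=-\nabla V(p)$. Thus $D(p)$ is the demand of a consumer who maximizes $U(q)-p\cdot q$. ∎

*Proof of Theorem 3.* For part 1, let $G$ consist of $m$ disjoint copies of the complete graph on four vertices, each drawn as a triangle with a central vertex. Its largest independent set has size $m$.

For part 2, the case $K=1$ is trivial. Otherwise let $G$ be the complete graph on $K$ points of the curve $(s,s^2,s^3,0,\dots,0)$. Any four points of this curve are affinely independent, so edges meet only at common endpoints. The largest independent set has size one.

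Apply Lemmas 4 and 5, with a box $X$ containing the supports of all the functions $f_k(T\log p)$. An upper level set of $\Pi_\alpha$ at a level $t\le\delta$ is all of $X$. At a level $t>\delta$, it is homeomorphic to $\{\alpha\cdot f\ge t-\delta\}$. This gives the claimed bounds on peaks.

Equal weights on any $N$ of the segments give
$$
R\le\frac{\delta+1/N}{\delta+1}\le\frac1N+\delta .
$$
Take $N=K$ in part 2. In part 1, take $N=\min\{K,4m\}$ and delete or duplicate segments to leave exactly $K$. Neither operation increases the number of peaks. ∎

The construction also shows why peaks must be counted at every composition. Take $d=1$ and let $G$ be a path on $K$ vertices. At equal weights, every nonempty upper level set contains the whole path and is connected. Yet the profit ratio at those weights is at most $1/K+\delta$.

## 6. Conclusion

For one product, the one-half guarantee of BCW is the first case of an exact formula. In markets that are $m$-peaked, the worst-case profit ratio is $1/\min\{K,2m\}$. In $1$-peaked markets, it is $1/\min\{K,2\}$ for one product, $1/\min\{K,4\}$ for two, and $1/K$ for three or more.

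We have not found the exact constant for two products and $m\ge2$, where our bounds differ by a factor below two. Proving that $1/(4m)$ is the answer would have a graph-theoretic consequence. Every planar graph has a straight-line drawing, so Lemmas 4 and 5 would imply that every planar graph on $K$ vertices has an independent set of size at least $K/4$. That statement is true, but the only proof we know uses the four color theorem.

Our multi-product examples also place no restriction on the signs of cross-price effects. Whether better guarantees hold for gross substitutes remains open.

## References

Banchoff, T. (1965). Tightly embedded 2-dimensional polyhedral manifolds. *American Journal of Mathematics* 87.

Bergemann, D., F. Castro and G. Weintraub (2022). Third-degree price discrimination versus uniform pricing. *Games and Economic Behavior* 131. arXiv:1912.05164.

Bohnenblust, H., S. Karlin and L. Shapley (1950). Games with continuous, convex pay-off. *Contributions to the Theory of Games* I, 181–192.

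Buczyński, J., T. Januszkiewicz, J. Jelisiejew and M. Michałek (2019). Constructions of $k$-regular maps using finite local schemes. arXiv:1511.05707.

Glicksberg, I. (1953). A derivative test for finite solutions of games. *Proceedings of the American Mathematical Society* 4, 895–897.

Goaoc, X., P. Paták, Z. Patáková, M. Tancer and U. Wagner (2017). Bounding Helly numbers via Betti numbers. *A Journey Through Discrete Mathematics*, 407–447.

van der Holst, H., M. Laurent and A. Schrijver (1995). On a minor-monotone graph invariant. *Journal of Combinatorial Theory, Series B* 65.

Jin, Y. and Y. Li (2026). Coarse price discrimination. arXiv:2611.29933.

Karlin, S. (1953). On a class of games. *Contributions to the Theory of Games* II, 159–171.

Malueg, D. and C. Snyder (2006). Bounding the relative profitability of price discrimination. *International Journal of Industrial Organization* 24.

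Nahata, B., K. Ostaszewski and P. Sahoo (1990). Direction of price changes in third-degree price discrimination. *American Economic Review* 80.

Paták, P. (2019). A sharper Ramsey theorem for constrained drawings. arXiv:1909.08489.

Quah, J. and B. Strulovici (2012). Aggregating the single crossing property. *Econometrica* 80.
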